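# Nearly Low-Rank Data: The Exact Approximation Threshold for Path Regularized ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path regularized parallel ReLU networks can be trained to global optimality in polynomial time when the data has fixed rank. For arbitrary data, Ergen and Pilanci truncate the singular value decomposition and obtain the approximation ratio $(1+\rho)^2$, where $\rho$ is the first discarded singular value, suitably normalized. We determine how far this guarantee can be improved. For every depth, all widths and every $\rho>0$, we identify a threshold such that any larger ratio is achievable in polynomial time and any smaller ratio is NP-hard. For two layers, the threshold is $\sqrt{1+\rho^2/(16-2\pi)}$ up to $\rho\approx3.88$ and $\rho/4+\sqrt{\pi/8}$ afterwards. At every depth it lies between this value and $\sqrt{1+\rho^2/4}$, whereas truncation has worst-case ratio exactly $\sqrt{1+\rho^2}$. We also prove that sufficiently wide three-layer networks have a strictly larger threshold than two-layer networks.

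## 1 Introduction

Convex reformulations solve regularized ReLU training problems exactly, but their size is exponential in the rank of the data [1, 2]. Real data matrices usually have full rank and a decaying spectrum. Ergen and Pilanci [1] therefore keep a few leading singular directions, solve the convex program on them, and bound the loss in terms of the first discarded singular value. This bound is what extends their polynomial-time guarantee to arbitrary data.

It is not clear that any loss is necessary. An algorithm can read the discarded part of the data, and a small enough perturbation of a tractable problem might remain tractable. In this paper, we show that a spectral tail of any fixed size forces a loss unless P = NP, and we characterize that loss exactly.

## 2 Parallel Networks on Nearly Low-Rank Data

**Notation and preliminaries:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j$ for the $j$th singular value, and $t_+=\max\{t,0\}$. An *architecture* consists of a depth $L\ge2$ and hidden widths $m_1,\dots,m_{L-1}$. We put $m=m_1$ and $M=\sqrt{m_1\cdots m_{L-1}}$.

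For data $X\in\mathbb R^{n\times d}$, a parallel network with $K$ sub-networks outputs
$$f_\theta(X)=\sum_{k=1}^K\big((XW_{1k})_+\cdots W_{(L-1)k}\big)_+w_{Lk}.$$
The path norm of a sub-network is the Euclidean norm of the vector of weight products along its input–output paths [3]. As in [1], $\mathcal R(\theta)$ is the sum of these $K$ norms. We take $K\ge n$ and study
$$p^*=\min_\theta\ \|f_\theta(X)-y\|+\beta\,\mathcal R(\theta).\tag{1}$$
We call (1) an **$(r,\rho)$-instance** if $M\sigma_{r+1}(X)\le\rho\beta$. For $L=3$, Theorem 2 of [1] states that training on the rank-$r$ truncation of such an instance gives objective at most $(1+\rho)^2p^*$. That theorem covers all Lipschitz convex losses, so a lower bound for the loss in (1) limits every improvement of it.

**Table 1:** Approximation ratios. The functions $\alpha$ and $\alpha_2$ are defined in (5) and (6).

| | Setting | Achievable | NP-hard |
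|---|---|---|---|
| [1] | $L=3$, $(r,\rho)$-instances | $(1+\rho)^2$ | – |
| [4] | $L=2$, hinge loss, arbitrary spectrum | data dependent | $\sqrt{84/83}$ |
| **Ours** | $L=2$, $(r,\rho)$-instances, $r\ge1$ | $\alpha_2(\rho)+\epsilon$ | $\alpha_2(\rho)-\epsilon$ |
| **Ours** | any $L$, $(r,\rho)$-instances, $r\ge m_1$ | $\alpha(\rho)+\epsilon$ | $\alpha(\rho)-\epsilon$ |

### 2.1 Our Contributions

- We prove an NP-hardness bound for every architecture and every $\rho$, and we match it with a deterministic algorithm (Theorem 1).
- We compute the threshold in closed form for two layers (Theorem 2). The same hardness holds at every depth, even for data close to rank one (Corollary 1).
- We find the exact worst-case ratio of truncation (Proposition 1). It exceeds the threshold for every $\rho>0$.
- We show that a third layer raises the threshold, although it leaves the ratio of truncation unchanged (Proposition 2).

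### 2.2 Overview of Our Results

All proofs are in the appendix. We begin by moving the whole regularizer to the first layer. Let $\Phi$ be the set of functions
$$\phi(z)=M^{-1}\big((z_+^TW_2)_+\cdots W_{L-1}\big)_+w_L,\qquad z\in\mathbb R^m,$$
in which the outgoing weights of each hidden neuron have norm at most one. For $L=2$ this means $\phi(z)=M^{-1}z_+^Tw_2$. We apply $\phi$ to matrices row by row. From now on $X$ stands for $MX/\beta$, so an $(r,\rho)$-instance has $\sigma_{r+1}(X)\le\rho$.

**Lemma 1.** *Problem (1) is equivalent to*
$$p^*=\min_{\phi_k\in\Phi,\ W_k\in\mathbb R^{d\times m}}\Big\|\sum_k\phi_k(XW_k)-y\Big\|+\sum_k\|W_k\|_F,\tag{2}$$
*where any finite number of terms is allowed. Moreover:*

*(a) $\Phi=-\Phi$. Each $\phi\in\Phi$ is positively homogeneous and 1-Lipschitz, and for all $\mu\in\mathbb R^m$ and centered random vectors $Z$,*
$$|\mathbb E\phi(\mu+Z)-\phi(\mu)|\le\frac{\mathbb E\|Z\|_1}{2\sqrt m}.\tag{3}$$

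*(b) Every neuron $(w^Tx)_+$ equals $\phi(W^Tx)$ for some $\phi\in\Phi$ and $\|W\|_F=\|w\|$. If $L\ge3$, then $\Phi$ contains $m^{-1/2}(\sum_js_j(z_j)_+)_+$ for all signs $s_j$.*

An *atom* is a vector $\phi(XW)$ with $\phi\in\Phi$ and $\|W\|_F\le1$. Let $h_X(v)$ be the maximum of $v^Tf$ over atoms $f$. Pairing the terms of (2) with $v$ gives the weak duality bound
$$v^Ty\le\max\{1,h_X(v)\}\,p^*\qquad\text{whenever }\|v\|\le1.\tag{4}$$

Our results describe how well an efficient algorithm can evaluate $h_X$. It can search the leading singular directions exhaustively. On worst-case instances, however, it can extract from the tail only as much correlation as Gaussian noise with the same covariance would provide.

## 3 The Approximation Threshold

For a random scalar $v$ and a random vector $x$, define
$$h(v;x)=\sup\{\mathbb E[v\,\phi(W^Tx)]:\phi\in\Phi,\ \|W\|_F\le1\}.$$

A **$\rho$-model** is a finitely supported random tuple $(\tau,v,a,\zeta)$. The scalar $v$ and the *visible* vector $a$ are functions of the *type* $\tau$. We call the vector $\zeta$ *hidden*, and require
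$$\mathbb Ev^2\le1,\qquad\mathbb E[\zeta\mid\tau]=0,\qquad\mathbb E\zeta\zeta^T\preceq\rho^2I.$$
The dimensions of $a$ and $\zeta$ are arbitrary. Given $\tau$, let $g_1,g_2,\dots$ be independent centered Gaussian vectors with covariance $\operatorname{Cov}(\zeta\mid\tau)$. Set
$$h_{\rm true}=h(v;a,\zeta),\qquad h_{\rm Gauss}=\sup_Nh(v;a,g_1,\dots,g_N).$$
The threshold of the architecture is
$$\alpha(\rho)=\sup\{h_{\rm true}:\ \rho\text{-models with }h_{\rm Gauss}\le1\}.\tag{5}$$
By rescaling $v$, every $\rho$-model satisfies $h_{\rm true}\le\alpha(\rho)\max\{1,h_{\rm Gauss}\}$.

**Theorem 1.** *Fix an architecture, a rank $r$, and $\rho,\epsilon>0$.*

*(a) If $r\ge m_1$, it is NP-hard to approximate $p^*$ on $(r,\rho)$-instances within the factor $\alpha(\rho)-\epsilon$.*

*(b) A deterministic polynomial-time algorithm finds, on every $(r,\rho)$-instance, a network with objective at most $(\alpha(\rho)+\epsilon)p^*$.*

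For comparison, we also give the sharp analysis of truncation. Let $p_r$ be the objective, on the original data, of a network that is optimal for the rank-$r$ truncation.

**Proposition 1.** *For every architecture and $r\ge1$, the supremum of $p_r/p^*$ over $(r,\rho)$-instances is $\sqrt{1+\rho^2}$.*

### 3.1 Evaluating the threshold

Let $\rho_c=(8-\pi)\sqrt{2/\pi}\approx3.876$ and
$$\alpha_2(\rho)=\begin{cases}\sqrt{1+\dfrac{\rho^2}{16-2\pi}}&\text{if }\rho\le\rho_c,\\[2ex]\dfrac\rho4+\sqrt{\dfrac\pi8}&\text{if }\rho\ge\rho_c.\end{cases}\tag{6}$$

**Theorem 2.** *For every architecture and $\rho>0$,*
$$\alpha_2(\rho)\le\alpha(\rho)\le\sqrt{1+\rho^2/4}.$$
*If $L=2$ or $m_1=1$, then $\alpha(\rho)=\alpha_2(\rho)$.*

**Corollary 1.** *For every architecture and all $\rho,\epsilon>0$, the factor $\alpha_2(\rho)-\epsilon$ is NP-hard already on $(1,\rho)$-instances. In particular, these instances have no polynomial-time approximation scheme unless P = NP.*

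**Remark 1.** Suppose the target ratio is $1+\epsilon$, with $\epsilon$ small. The bound of [1] asks for a rank at which $\rho$ is at most about $\epsilon/2$. By our results, $\rho\le\sqrt{8\epsilon}$ suffices at every depth, while $\rho=4.5\sqrt\epsilon$ is NP-hard.

### 3.2 Approximability: Two versus three layers

Put
$$\omega=\min\Big\{\frac\pi{8-\pi},\frac{\sqrt{2\pi}}\rho\Big\}<1,\qquad H=\sqrt{1-\frac{\omega^2\rho^2}{2\pi}}.\tag{7}$$
Substituting each value of $\omega$ shows that $\alpha_2(\rho)^2=H^2+\rho^2(1+\omega)^2/16$. Define
$$\underline\alpha_3(\rho)=\sqrt{H^2+\rho^2(3+2\omega)^2/100}.$$
Since $\omega<1$, we have $\underline\alpha_3(\rho)>\alpha_2(\rho)$.

**Proposition 2.** *If $L\ge3$ and $m_1\ge2$, then $\alpha(\rho)\ge\sqrt{1-1/m_1}\;\underline\alpha_3(\rho)$. Hence, for every $\rho>0$, we have $\alpha(\rho)>\alpha_2(\rho)$ once $m_1$ is large enough. For large $\rho$, width $m_1=4$ suffices.*

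The separation comes from pairs of distributions that have the same mean and unit variance. A unit-slope ReLU distinguishes such a pair by at most $1/2$ in expectation. A second ReLU layer can clip a feature from both sides at almost no extra cost, and a clipped feature distinguishes a suitable pair by $3/5$.

## 4 Numerical Comparison

Table 2 evaluates the formulas above. At $\rho=1$, for example, the bound of [1] is $4$, while the optimal three-layer ratio lies between $1.05$ and $1.12$ for all widths.

**Table 2:** Values of the bounds.

| $\rho$ | $\alpha_2$ | $\underline\alpha_3$ | $\sqrt{1+\rho^2/4}$ | Truncation | Bound of [1] |
|---|---|---|---|---|---|
| 0.1 | 1.0005 | 1.0006 | 1.0012 | 1.0050 | 1.21 |
| 1 | 1.050 | 1.057 | 1.118 | 1.414 | 4 |
| 4 | 1.627 | 1.701 | 2.236 | 4.123 | 25 |
| 10 | 3.127 | 3.501 | 5.099 | 10.050 | 121 |

## 5 Related Work

Exact convex programs for two-layer networks are due to [2]. The parallel path regularized model and the three-layer low-rank guarantee are from [1], and a two-layer version of that guarantee appears in [5]. Strong duality for deep parallel networks is proved in [6].

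The closest hardness result we know is that of Wang and Pilanci [4]. They show that two-layer training with weight decay is NP-hard to approximate within $\sqrt{84/83}$, for the hinge loss and related objectives, with no condition on the spectrum. They also combine semidefinite separation with the ellipsoid method to obtain the ratio $\sqrt{\pi/2}$ when the classes are negatively correlated. Kim and Pilanci [7] give approximation guarantees for random data. None of these works determines the optimal ratio as a function of the spectral tail.

Our proofs use several established ideas. The subspace encoding of Smooth Label Cover [8] and its decoding are due to Guruswami, Raghavendra, Saket and Wu [9], and we follow the presentation of Briët, Regev and Saket [10]. Moment matching and invariance principles were used for hardness of learning in [11]. Matching a semidefinite relaxation with a hardness result, and rounding by dimension reduction followed by exhaustive search, go back to Raghavendra [12] and Raghavendra and Steurer [13]. Their hardness results assume the Unique Games Conjecture. What we add is a reduction and a rounding scheme that both preserve the spectral bound, the passage from correlation to the training objective, and the evaluation of (5).

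## 6 Concluding Remarks

The guarantee $(1+\rho)^2$ improves to $\sqrt{1+\rho^2}$ for the same algorithm. A different algorithm approaches $\alpha(\rho)$, and no further improvement is possible unless P = NP. The degree of our polynomial running time depends on $r$, $\epsilon$ and the architecture, so the algorithm serves to show that the lower bound is sharp and is not meant for practice. For $L\ge3$ and $m_1\ge2$ we have the exact characterization (5) and explicit bounds, but no closed form. We do not know whether the threshold keeps increasing beyond three layers.

## A Appendix

### A.1 Proof of Lemma 1

For a hidden neuron $j$, let $q_j$ be the Euclidean norm of the weight products along the paths from $j$ to the output. Put $q=1$ at the output, so that $q_j^2=\sum_{j'}w_{jj'}^2q_{j'}^2$. Replace $w_{jj'}$ by $w_{jj'}q_{j'}/q_j$, or by zero if $q_j=0$. Multiply the incoming weights of each first-layer neuron $j$ by $q_j$.

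This preserves the function, makes all outgoing norms at most one, and turns the path norm into $\|W_1\|_F$. Conversely, if all outgoing norms are at most one, the path norm is at most $\|W_1\|_F$. Setting $W_k=\beta W_{1k}$ gives (2). A nonnegative combination of atoms can be rewritten with at most $n$ atoms and no larger coefficient sum, by taking a basic solution of a linear program. So $K\ge n$ terms suffice.

(a) Symmetry and homogeneity are clear. A first-layer neuron $j$ has $M^2/m$ paths to the output. Let $p_j^+$ and $-p_j^-$ be the sums of their positive and negative products, divided by $M$. By Cauchy–Schwarz, $p_j^++p_j^-\le m^{-1/2}$.

Every slope of $\phi$ in coordinate $j$ is a sum over the active paths, so it lies in $[-p_j^-,p_j^+]$. Hence $\phi$ is 1-Lipschitz. Moreover, $\phi(z)-\frac12\sum_j(p_j^+-p_j^-)z_j$ has slope at most $1/(2\sqrt m)$ in absolute value in each coordinate. This gives (3).

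(b) Give first-layer neuron $j$ the outgoing weights $s_j/\sqrt{m_2}$, and give every later weight entering layer $l$ the value $1/\sqrt{m_l}$, where $m_L=1$. For $L\ge3$ this is the stated function. With all $s_j=1$ it is $m^{-1/2}\sum_j(z_j)_+$ at every depth, and $W=w\mathbf 1^T/\sqrt m$ yields the single neuron. ∎

### A.2 Proof of Theorem 1(a)

We use the following theorem of [9], as stated in [10, Theorem 2.1]. An instance of Smooth Label Cover is a regular graph on a vertex set $\mathcal V$, with a map $\pi_{eu}:[N]\to[N']$ for each edge $e$ and endpoint $u$. A labeling $\ell:\mathcal V\to[N]$ satisfies $e=uu'$ if $\pi_{eu}(\ell(u))=\pi_{eu'}(\ell(u'))$.

*For all $\delta,\gamma>0$ there are constants $N,N'$, and a constant $\Delta$ depending only on $\delta$, for which it is NP-hard to distinguish satisfiable instances from instances where every labeling satisfies less than a $\delta$ fraction of the edges. This holds for instances with three further properties:*

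1. *For each $u$ and $l\ne l'$, at most a $\gamma$ fraction of the edges at $u$ have $\pi_{eu}(l)=\pi_{eu}(l')$.*
2. *Every fiber of every $\pi_{eu}$ has size at most $\Delta$.*
3. *Any $g$ fraction of the vertices spans at least a $g^2/2$ fraction of the edges.*

Let $\mathcal H\subseteq\mathbb R^{\mathcal V\times[N]}$ be the subspace defined by
$$\sum_{l\in\pi_{eu}^{-1}(j)}w_{ul}=\sum_{l\in\pi_{eu'}^{-1}(j)}w_{u'l}\qquad\text{for all edges }e=uu'\text{ and }j\in[N'].$$
It contains the indicator vector of every satisfying labeling. We write $\mathbb E_u$ for the average over vertices. The next lemma is the decoding argument of [9, 10] in the form we need.

**Lemma 2.** *For every $\eta\in(0,1)$, one can choose $\delta,\gamma$ so that in the NO case every $w\in\mathcal H$ with $\mathbb E_u\|w_u\|^2\le1$ has $\mathbb E_u\|w_u\|_\infty\le\eta$.*

*Proof.* Put $\lambda=\eta/4$, $\delta=\lambda^{12}/4$, $J=16\Delta^2/\lambda^4$ and $\gamma=4\lambda^4/J^2$. Suppose that $\mathbb E_u\|w_u\|_\infty>4\lambda$.

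Call $u$ good if $\|w_u\|_\infty\ge\lambda$ and $\|w_u\|\le1/\lambda$. The other vertices contribute at most $2\lambda$ to this expectation. By Cauchy–Schwarz, at least a $4\lambda^2$ fraction of the vertices are good. They span at least an $8\lambda^4$ fraction of the edges.

For good $u$, define
$$S_u=\{l:|w_{ul}|\ge\lambda/2\},\qquad S'_u=\{l:|w_{ul}|\ge\lambda/(4\Delta)\}.$$
Then $|S_u|\le4/\lambda^4$ and $|S'_u|\le J$. By property 1, at most a $J^2\gamma=4\lambda^4$ fraction of the edges have a good endpoint $u$ at which $\pi_{eu}$ is not injective on $S'_u$.

Take any remaining edge $uu'$ between good vertices. The fiber containing a largest coordinate of $w_u$ has sum at least $3\lambda/4$ in absolute value, and so does the matching fiber at $u'$. The latter contains at most one element of $S'_{u'}$, and its other elements contribute at most $\lambda/4$. It therefore meets $S_{u'}$.

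Independent uniform labels from the sets $S_u$ thus satisfy, in expectation, at least a $4\lambda^4\cdot\lambda^8/16=\delta$ fraction of the edges. This is a contradiction. ∎

We also need Lindeberg's estimate for Lipschitz functions.

**Lemma 3.** *Let $Y_i\in\mathbb R^m$ be independent and centered, and let $Y_i'$ be independent centered Gaussians with the same covariances. For 1-Lipschitz $\phi$ and any $\mu$,*
$$\Big|\mathbb E\phi\Big(\mu+\sum_iY_i\Big)-\mathbb E\phi\Big(\mu+\sum_iY'_i\Big)\Big|\le c_m\Big(\sum_i\mathbb E\|Y_i\|^3\Big)^{1/3}.$$

*Proof.* Convolving $\phi$ with $\mathcal N(0,s^2I)$ changes it by at most $s\sqrt m$ and makes its third derivatives $O_m(s^{-2})$. Replace the $Y_i$ one at a time and expand to second order. Since $\mathbb E\|Y_i'\|^3=O(\mathbb E\|Y_i\|^3)$, the total error is $O_m(s+s^{-2}\sum_i\mathbb E\|Y_i\|^3)$. Optimize over $s$. ∎

Theorem 1(a) follows from the next lemma and (5).

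**Lemma 4.** *Fix a $\rho$-model with $h_{\rm Gauss}\le1$ and $a\in\mathbb R^q$. It is NP-hard to approximate $p^*$ on $(\min\{q,m\},\rho)$-instances within any constant factor smaller than $h_{\rm true}$.*

*Proof.* Choose $\phi,U,V$ with $\|U\|_F^2+\|V\|_F^2\le1$ that attain $h_{\rm true}$, and put
$$y_\tau=\mathbb E[\phi(U^Ta+V^T\zeta)\mid\tau],\qquad\text{so that }\ \mathbb E[vy_\tau]=h_{\rm true}.$$
Projecting $a$ onto the column space of $U$ preserves $y_\tau$ and does not increase $h_{\rm Gauss}$. We may therefore assume $q\le m$.

**The instance.** Fix a large integer $T$, then a small $\eta$, and take a label cover instance as in Lemma 2. Let $\Pi$ be the orthogonal projector onto $\mathcal H$, and let $e_{ul}$ be the standard basis vectors.

Draw a type $\tau$ and an independent uniform vertex $u$. Given these, draw independent samples $\zeta_{tl}$, for $t\in[T]$ and $l\in[N]$, from the law of $\zeta$ given $\tau$. Set
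$$x=(a,b_1,\dots,b_T),\qquad b_t=\sqrt{|\mathcal V|}\,\sum_l(\Pi e_{ul})\otimes\zeta_{tl}.$$
This experiment has $O(|\mathcal V|)$ outcomes. An outcome of probability $p$ gives a data row $\sqrt p\,x$, a label $\sqrt p\,y_\tau$, and an entry $\sqrt p\,v$ of a vector $\bar v$. By homogeneity, inner products over the rows become expectations. In particular, $\|\bar v\|\le1$ and $\bar v^Ty=h_{\rm true}$.

Conditional independence and centering give $\mathbb Eb_tb_{t'}^T=0$ for $t\ne t'$, and
$$\mathbb Eb_tb_t^T=\Pi\otimes\mathbb E\zeta\zeta^T\preceq\rho^2I.$$
Deleting the first $q$ columns of $X$ thus leaves a matrix of norm at most $\rho$. Hence $\sigma_{q+1}(X)\le\rho$.

**YES case.** For a satisfying labeling $\ell$, the unit vector $\chi=|\mathcal V|^{-1/2}\sum_ue_{u\ell(u)}$ lies in $\mathcal H$. Let the $t$th sub-network use $\phi$, with weights $U/T$ on $a$ and $(\chi\otimes V)/T$ on $b_t$. The total regularization is at most one, and the output is
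$$\frac1T\sum_t\phi(U^Ta+V^T\zeta_{t\ell(u)}).$$
Given $(\tau,u)$, the $T$ values of $\phi$ are independent. Each has mean $y_\tau$ and variance at most $\mathbb E[\|V^T\zeta\|^2\mid\tau]$. Therefore
$$p^*\le1+\rho/\sqrt T.\tag{8}$$

**NO case.** Take any $\phi'\in\Phi$ and weights $(U',W'_1,\dots,W'_T)$ of total norm at most one. Let $V_{utl}$ be the $(u,l)$ block of $\sqrt{|\mathcal V|}(\Pi\otimes I)W'_t$. The input to $\phi'$ is
$$U'^Ta+\sum_{t,l}V_{utl}^T\zeta_{tl}.$$
Put $P_u=\max_{t,l}\|V_{utl}\|_F$ and $Q_u=\sum_{t,l}\|V_{utl}\|_F^2$. Then $\|U'\|_F^2+\mathbb E_uQ_u\le1$.

For a fixed $t$ and a fixed matrix position, the corresponding entries of the $V_{utl}$ form a vector of $\mathcal H$ to which Lemma 2 applies. Summing over these choices gives $\mathbb E_uP_u\le Tm\dim(\zeta)\,\eta$.

Apply Lemma 3 given $(\tau,u)$, and then Hölder's inequality. Replacing the $\zeta_{tl}$ by Gaussians changes the correlation with $v$ by at most
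$$O\big(\mathbb E_u(P_uQ_u)^{1/3}\big)\le O\big((\mathbb E_uP_u)^{1/3}(\mathbb E_uQ_u)^{1/3}\big)=O(\eta^{1/3}).$$
The constants depend on the model, $m$ and $T$, but not on $N$.

After the replacement, the correlation given $u$ is at most $h_{\rm Gauss}(\|U'\|_F^2+Q_u)^{1/2}$. Its average is at most one by Jensen's inequality. So $h_X(\bar v)\le1+O(\eta^{1/3})$, and (4) gives
$$p^*\ge h_{\rm true}/(1+O(\eta^{1/3})).\tag{9}$$
The ratio of (9) to (8) can be made arbitrarily close to $h_{\rm true}$.

**Rational entries.** Up to the order of rows and columns,
$$X=\big[\,|\mathcal V|^{-1/2}\mathbf 1\otimes A_0,\ \ (I\otimes B_0)\tilde\Pi\,\big],\qquad y=|\mathcal V|^{-1/2}\mathbf 1\otimes y_0.$$
Here $A_0,B_0,y_0$ do not depend on the graph, $\|B_0\|\le\rho$, and $\tilde\Pi$ is a rational projector. Shrink $B_0$ slightly, and approximate these constants and the scalar factors by rationals with small fixed relative error. This preserves the spectral bound and changes $X$ and $y$ by an arbitrarily small constant in norm. By the Lipschitz property, (8) and (9) change by arbitrarily little. ∎

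### A.3 Proof of Theorem 1(b)

Write $\alpha=\alpha(\rho)$. Theorem 2, proved independently below, gives $1\le\alpha<\infty$. Real computations are carried out to polynomially many bits, as in [16]. The resulting errors, including residuals in semidefinite constraints, are absorbed by the slack $\eta$ below. Constants in $O(\cdot)$ depend only on $\rho$ and the architecture.

We use one fact from real algebraic geometry [14, Chapter 13]. For a fixed number of variables and a fixed degree, all realizable sign vectors of a family of rational polynomials can be listed in polynomial time, each with a sample point. By bisection, one can then approximately maximize a polynomial of fixed degree on each bounded sign cell.

For a subspace $\mathcal E\subseteq\mathbb R^d$, let $h_{\mathcal E}(v)$ be the maximum of $v^Tf$ over atoms whose weight columns lie in $\mathcal E$. On each activation pattern, $v^Tf$ is a polynomial in the weights. So for $\mathcal E$ of constant dimension, we can find an atom within $\eta$ of $h_{\mathcal E}(v)$ in polynomial time.

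**Lemma 5.** *Given $\|v\|\le1$, one can find in polynomial time an atom $f$ with $h_X(v)\le(\alpha+\epsilon)\max\{1,v^Tf\}$.*

*Proof.* Rotate coordinates so that $X=[A,B]$, where $A$ has $r$ columns and $\|B\|\le\rho$. Denote the rows by $(a_i,b_i)$. Let $\phi^*(AU^*+BV^*)$ be an atom attaining $h_X(v)$. Fix a small constant $\eta$, and put
$$\gamma=\eta/\sqrt n,\qquad\Gamma=\gamma\mathbb Z^m\cap[-\rho-1,\rho+1]^m.$$

**Step 1: Guess the upper layers and the leading weights.** A pair $(\phi,U)$ with $\|U\|_F\le1$ has a constant number of real parameters. For $z\in\Gamma$, the increments
$$\psi_i(z)=\phi(U^Ta_i+z)-\phi(U^Ta_i)$$
are $O(1)$. Partition the pairs into sign cells on which the following are constant: the activation patterns at all points $U^Ta_i+z$, the integers $\lfloor\psi_i(z)/\gamma\rfloor$, and $\lfloor\|U\|_F^2/\eta^2\rfloor$. This takes polynomially many polynomials of bounded degree.

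In each cell, choose a pair that maximizes $v^T\phi(AU)$ to within $\eta$, and run Steps 2 and 3 on it. For the analysis, let $(\phi,U)$ be the pair chosen in the cell of $(\phi^*,U^*)$. Then $\|U\|_F^2+\|V^*\|_F^2\le1+\eta^2$. Since $\gamma\|v\|_1\le\eta$, all choices of $z_i\in\Gamma$ satisfy
$$\sum_iv_i\phi(U^Ta_i+z_i)\ge\sum_iv_i\phi^*(U^{*T}a_i+z_i)-2\eta.\tag{10}$$

**Step 2: Relax the tail.** Optimize over the first two moments of a random matrix $V$, and over the laws of random points $Z_i\in\Gamma$:
$$\begin{aligned}\max\ &\sum_iv_i\,\mathbb E\phi(U^Ta_i+Z_i)\\ \text{s.t. }&\|U\|_F^2+\mathbb E\|V\|_F^2\le1+\eta^2,\\ &\mathbb EZ_i=\mathbb EV^Tb_i,\qquad\mathbb EZ_iZ_i^T\preceq\mathbb E[V^Tb_ib_i^TV]+\gamma^2I.\end{aligned}\tag{11}$$
This is a semidefinite program of polynomial size. One feasible point has $V=V^*$, with $Z_i$ obtained by independent unbiased rounding of the coordinates of $V^{*T}b_i$ to $\Gamma$. By (10), the optimum is at least $h_X(v)-O(\eta)$.

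**Step 3: Reduce the dimension.** Factor the optimal covariance to realize the moments as $V=V_0+\sum_ks_kV_k$. We take the $s_k$ to be four-wise independent signs from a sample space of polynomial size, as in [15]. Let $\hat V_1,\dots,\hat V_T$ be independent copies of $(V-V_0)/\sqrt T$, where $T=\lceil\eta^{-4}\rceil$.

For each of the polynomially many outcomes, let $\mathcal E'$ be the span of the columns of $V_0,\hat V_1,\dots,\hat V_T$. Search the constant-dimensional subspace $\mathcal E=\mathbb R^r\oplus\mathcal E'$. The algorithm returns the best atom $f$ found over all cells and outcomes.

**A good outcome exists.** Let $C_i=\operatorname{Cov}(V^Tb_i)$, and let $J_i\in\mathbb R^{m\times T}$ have columns $\hat V_t^Tb_i$. Any vector $Y=\sum_ks_kc_k$ with fixed $c_k$ satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. Hence
$$\mathbb E\sum_i\|J_iJ_i^T-C_i\|_F\le\sqrt{3/T}\,\sum_i\operatorname{tr}C_i=\sqrt{3/T}\;\mathbb E\|B(V-V_0)\|_F^2=O(\eta^2).$$
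In the same way, $\sum_t\|\hat V_t\|_F^2$ deviates from its mean by $O(\eta^2)$ in expectation. Put $\lambda_i=\|J_iJ_i^T-C_i\|_F+\gamma^2$. We may fix an outcome for which
$$\sum_i\lambda_i=O(\eta^2),\qquad\|U\|_F^2+\|V_0\|_F^2+\sum_t\|\hat V_t\|_F^2\le1+O(\eta^2).\tag{12}$$

**This outcome defines a $\rho$-model.** Put $Y_i=Z_i-\mathbb EZ_i$ and $Q_i=J_iJ_i^T+\lambda_iI$. By (11), $\operatorname{Cov}Y_i\preceq Q_i$. The centered vector $\xi_i=J_i^TQ_i^{-1}Y_i$ satisfies
$$\operatorname{Cov}\xi_i\preceq J_i^TQ_i^{-1}J_i\preceq I,\qquad\mathbb E\|Y_i-J_i\xi_i\|^2=\lambda_i^2\,\mathbb E\|Q_i^{-1}Y_i\|^2\le m\lambda_i.$$
Add to $\xi_i$ an independent, centered, finitely supported vector with covariance $I-\operatorname{Cov}\xi_i$. Its expected norm can be made arbitrarily small, by multiplying any such vector by $\delta^{-1/2}$ with probability $\delta$ and by zero otherwise. We may therefore assume
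$$\operatorname{Cov}\xi_i=I,\qquad\mathbb E\|Y_i-J_i\xi_i\|\le2\sqrt{m\lambda_i}.\tag{13}$$

Let $b_i'$ be the projection of $b_i$ onto $\mathcal E'$. Take a uniform type $i\in[n]$, with scalar $\sqrt n\,v_i$, visible vector $\sqrt n\,(a_i,b_i')$ and hidden vector $\sqrt n\,\xi_i\otimes b_i'$. The hidden second moment is $I\otimes\sum_ib_i'b_i'^T\preceq\rho^2I$, so this is a $\rho$-model.

In this model the weights $(U,V_0,\hat V_1,\dots,\hat V_T)$ have correlation
$$\sum_iv_i\,\mathbb E\phi(U^Ta_i+V_0^Tb_i+J_i\xi_i).$$
By (12), (13) and Cauchy–Schwarz, this is within $O(\eta)$ of the optimum of (11). After normalizing the weights, we obtain
$$h_X(v)\le(1+O(\eta))\,h_{\rm true}+O(\eta).$$

The Gaussian vectors of the model can be written as $g_l=\sqrt n\,G_l\otimes b_i'$, where the $G_l\sim\mathcal N(0,I_T)$ are independent of $i$. Take any weights $(U',V_0',(V'_{lt})_{l,t})$ of norm at most one. They act on the original samples as the random weight matrix
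$$\Big(U',\ P_{\mathcal E'}\big(V_0'+\textstyle\sum_{l,t}G_{lt}V'_{lt}\big)\Big),$$
where $P_{\mathcal E'}$ is the projector onto $\mathcal E'$. Its columns lie in $\mathcal E$, and its expected squared Frobenius norm is at most one. Thus $h_{\rm Gauss}\le h_{\mathcal E}(v)\le v^Tf+\eta$. Since $h_{\rm true}\le\alpha\max\{1,h_{\rm Gauss}\}$, a small enough $\eta$ proves the lemma. ∎

**From Lemma 5 to a network.** Assume $y\ne0$, put $\sigma=\max\{1,\|X\|\}$, and fix a small $\delta$. Run the ellipsoid method from the unit ball for $O(n^2\log(\sigma/\delta))$ steps. At a center $v$ outside the unit ball, cut with a halfspace containing that ball. Otherwise, obtain $f$ from Lemma 5.

- If $v^Tf>1$, store $f$ and keep the halfspace $\{u:u^Tf\le1\}$.
- If $v^Tf\le1$, keep $\{u:u^Ty\ge v^Ty\}$. In this case $v^Ty\le(\alpha+\epsilon)p^*$ by (4).

Let $\hat p$ be the minimum of $\|y-\sum_fc_ff\|+\sum_fc_f$ over $c\ge0$, where $f$ ranges over the stored atoms. By convex duality, $\hat p$ is the maximum of $u^Ty$ over
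$$\mathcal Q=\{u:\|u\|\le1,\ u^Tf\le1\text{ for all stored }f\}.$$
Let $\hat u$ attain this maximum. The set $\mathcal Q$ contains the ball of radius $1/\sigma$ about the origin, so $\hat p\ge\|y\|/\sigma$. By convexity it also contains the ball of radius $\delta/\sigma$ about $(1-\delta)\hat u$, on which $u^Ty\ge(1-2\delta)\hat p$.

If $(1-2\delta)\hat p>(\alpha+\epsilon)p^*$, no cut removes any point of this ball. That contradicts the volume decrease of the ellipsoids. Hence $\hat p\le(\alpha+\epsilon)p^*/(1-2\delta)$. Solve this finite convex problem, reduce to $n$ atoms as in Lemma 1, and adjust $\epsilon$ and $\delta$. ∎

### A.4 Proof of Proposition 1

Let $P$ project onto the leading $r$ right singular vectors. Every minimizer of (2) for the data $XP$ has $W_k=PW_k$, since projection preserves its outputs and would otherwise reduce its cost. So $p_r$ equals the optimal value for $XP$.

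For any $\phi\in\Phi$ and any $W$,
$$\|\phi(XW)-\phi(XPW)\|+\|PW\|_F\le\rho\|(I-P)W\|_F+\|PW\|_F\le\sqrt{1+\rho^2}\,\|W\|_F.$$
Projecting an optimal network for $X$ therefore gives $p_r\le\sqrt{1+\rho^2}\,p^*$.

For sharpness, take $X=\operatorname{diag}(\Lambda I_r,\rho)$ and $y=\Lambda e_1+\rho^2e_{r+1}$, with $\Lambda$ large. The neuron with weight $e_1+\rho e_{r+1}$ interpolates, so $p^*\le\sqrt{1+\rho^2}$. The unit vector $v=e_1/\Lambda+\sqrt{1-\Lambda^{-2}}\,e_{r+1}$ has $h_{XP}(v)\le1$. By (4), $p_r\ge1+\rho^2\sqrt{1-\Lambda^{-2}}$. Let $\Lambda\to\infty$. ∎

### A.5 Proof of Theorem 2 and Corollary 1

**Upper bound for every architecture.** In a model with $h_{\rm Gauss}\le1$, apply (3) given $\tau$. For $\|U\|_F^2+\|V\|_F^2\le1$,
$$\mathbb E\,v\phi(U^Ta+V^T\zeta)\le\mathbb E\,v\phi(U^Ta)+\tfrac12\mathbb E\big[|v|\,\|V^T\zeta\|\big]\le\|U\|_F+\tfrac\rho2\|V\|_F\le\sqrt{1+\rho^2/4}.$$

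**Upper bound for $L=2$ or $m=1$.** The constant comes from a scalar inequality. Let $\kappa=\sqrt{\pi/8}$, and let $G$ be standard normal.

**Lemma 6.** *If $Z$ is centered with variance $s^2$, then for all $\mu\in\mathbb R$,*
$$|\mathbb E(\mu+Z)_+-\mathbb E(\mu+\kappa sG)_+|\le s/4.$$

*Proof.* By scaling, take $s=1$. Put $F(\mu)=\mathbb E|\mu+\kappa G|$, so that $F(0)=1/2$. Since $t_+=(t+|t|)/2$, we must show $\big|\mathbb E|\mu+Z|-F(\mu)\big|\le1/2$. By symmetry, take $\mu\ge0$. We have
$$\mu\le\mathbb E|\mu+Z|\le\sqrt{1+\mu^2},\qquad F(\mu)\le\mu+1/2.$$
It remains to prove $\sqrt{1+\mu^2}\le F(\mu)+1/2$, which is an equality at zero. Now $F'(\mu)=\Pr(|G|\le\mu/\kappa)$. Comparing the Gaussian measures of a square and its inscribed disk gives
$$F'(\mu)^2\ge1-e^{-4\mu^2/\pi}\ge1-e^{-\mu^2}\ge\frac{\mu^2}{1+\mu^2}.$$
Take square roots and integrate. ∎

If $L=2$, then $\phi(W^Tx)=m^{-1/2}\sum_jc_j(w_j^Tx)_+$, with $|c_j|\le1$ and $m^{-1/2}\sum_j\|w_j\|\le\|W\|_F$. If $m=1$, then $\phi(z)=cz_+$ with $|c|\le1$. In both cases $h_{\rm true}$ is attained by a single signed neuron whose weight $(u,w)$ has unit norm.

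Put $b=\|w\|$. Lemma 6, applied given $\tau$, and Cauchy–Schwarz yield
$$|\mathbb E\,v(u^Ta+w^T\zeta)_+|\le|\mathbb E\,v(u^Ta+\kappa w^Tg_1)_+|+\frac{\rho b}4\le\sqrt{1-(1-\kappa^2)b^2}+\frac{\rho b}4.$$
By Cauchy–Schwarz again, the right side is at most $\sqrt{1+\rho^2/(16-2\pi)}$. It is concave in $b$, and its derivative at $b=1$ is $\rho/4-(1-\kappa^2)/\kappa=(\rho-\rho_c)/4$. So for $\rho\ge\rho_c$ its maximum on $[0,1]$ is $\kappa+\rho/4$. This proves $\alpha(\rho)\le\alpha_2(\rho)$.

**Lower bound for every architecture.** For a standard Gaussian vector $G$ and any matrix $V$ with $m$ columns, (3) implies
$$|\mathbb E\phi(\mu+\rho V^TG)-\phi(\mu)|\le\frac{\rho\|V\|_F}{\sqrt{2\pi}}.\tag{14}$$
Take $\omega,H$ from (7) and a small $\delta>0$. Let $s$ be a uniform sign. Let $s_\delta$ equal $s/\sqrt\delta$ with probability $\delta$, and zero otherwise. Consider the $\rho$-model with the following three types.

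| Probability | $v$ | $a$ | $\zeta$ |
|---|---|---|---|
| $\delta$ | $1$ | $H/\delta$ | $0$ |
| $(1-\delta)(1+\omega)/2$ | $1$ | $0$ | $\rho s$ |
| $(1-\delta)(1-\omega)/2$ | $-1$ | $0$ | $\rho s_\delta$ |

The last two types have the same Gaussian replacement. With weights $u\in\mathbb R^m$ on $a$ and $V$ on the Gaussians, the correlation is
$$H\phi(u)+(1-\delta)\omega\,\mathbb E\phi(\rho V^TG)\le H\|u\|+\frac{\omega\rho}{\sqrt{2\pi}}\|V\|_F\le1,$$
by (14) and (7). Thus $h_{\rm Gauss}\le1$.

For $c_1,c_2\ge0$ with $c_1^2+c_2^2=1$, the correlation of the neuron $(c_1a+c_2\zeta)_+$ tends to $c_1H+c_2\rho(1+\omega)/4$ as $\delta\to0$. Maximizing over $c_1,c_2$ gives
$$\alpha(\rho)\ge\sqrt{H^2+\rho^2(1+\omega)^2/16}=\alpha_2(\rho).$$
The visible vector is one-dimensional, so Lemma 4 also proves Corollary 1. ∎

### A.6 Proof of Proposition 2

Let $\xi$ equal $1/2$ with probability $4/5$ and $-2$ with probability $1/5$. It has mean zero and variance one. Take $\delta$ small, $p=1-2\delta$, $\Lambda$ large, and a uniform sign $s$. Consider the following $\rho$-model.

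| Probability | $v$ | $a=(a_1,a_2,a_3)$ | $\zeta$ |
|---|---|---|---|
| $\delta$ | $1$ | $(H/\delta,\Lambda,0)$ | $0$ |
| $p\omega$ | $1$ | $(0,\Lambda,0)$ | $\rho s$ |
| $\delta$ | $-1$ | $(0,\Lambda(\delta+p\omega)/\delta,0)$ | $0$ |
| $p(1-\omega)/2$ | $1$ | $(0,0,\Lambda)$ | $\rho\xi$ |
| $p(1-\omega)/2$ | $-1$ | $(0,0,\Lambda)$ | $-\rho\xi$ |

**The Gaussian value.** After Gaussian replacement, the last two types cancel. Let $u_1,u_2\in\mathbb R^m$ be the weights on $a_1,a_2$, and put $\mu=\Lambda u_2$. By homogeneity, the first three types contribute
$$\delta\big[\phi(\mu+Hu_1/\delta)-\phi(\mu)\big]+p\omega\big[\mathbb E\phi(\mu+\rho V^TG)-\phi(\mu)\big].$$
By (14), this is at most $H\|u_1\|+\omega\rho\|V\|_F/\sqrt{2\pi}\le1$. Hence $h_{\rm Gauss}\le1$.

**The true value.** Take $c_1,c_2\ge0$ with $c_1^2+c_2^2=1$, and put $D=H/\delta+\rho$. Define the linear forms
$$z=c_1a_1+c_2\zeta,\qquad\nu=\frac{Da_2+c_2\rho a_3}\Lambda,\qquad\nu'=\frac{Da_2+c_2\rho a_3/2}\Lambda,$$
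and the function $\psi=(\nu_+-(\nu'-z)_+)_+$.

On the first two types, $\nu=\nu'=D\ge z$, so $\psi=z_+$. On the third, $\psi=0$. On the last two, $\psi$ equals $c_2\rho$ when $\zeta>0$ and zero otherwise, so its conditional means are $4c_2\rho/5$ and $c_2\rho/5$. Therefore
$$\mathbb E[v\psi]=c_1H+c_2p\rho\Big(\frac\omega2+\frac{3(1-\omega)}{10}\Big)=c_1H+c_2p\rho\,\frac{3+2\omega}{10}.$$

By Lemma 1(b), one sub-network computes $\psi$. It has one positive first-layer neuron with input $\sqrt m\,\nu$, and $m-1$ negative ones with input $\sqrt m\,(\nu'-z)/(m-1)$. As $\Lambda\to\infty$, the coefficients of $\nu$ and $\nu'$ vanish, so $\|W\|_F^2\to m/(m-1)$.

Letting $\Lambda\to\infty$, then $\delta\to0$, and maximizing over $c_1,c_2$ gives
$$\alpha(\rho)\ge\sqrt{1-1/m}\;\underline\alpha_3(\rho).$$
Finally, $\underline\alpha_3(\rho)\ge3\rho/10$ and $\frac3{10}\sqrt{3/4}>\frac14$. So $m=4$ gives $\alpha(\rho)>\alpha_2(\rho)$ for all large $\rho$. ∎
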